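# Learning against Non-credible Auctions with Time-varying Charging Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who announces a second-price auction can secretly charge the winner anything between the highest competing bid and her own bid. Wang et al. (2023) studied online bidding when he uses one fixed linear formula, and asked whether learning remains possible when the rule changes over time. We determine the minimax regret of this problem up to logarithmic factors. In every round, an adversary chooses the competing bid and a hidden, possibly nonlinear charging rule. The bidder sees only her allocation and payment. Let $\kappa$ be the ratio between the seller's largest and smallest credibility, let $\kappa_T=\min\{\kappa,T^{1/3}\}$, and suppose that $\kappa_T$ exceeds an absolute constant. The minimax regret is $\widetilde\Theta(\sqrt{\kappa_TT})$ for linear rules, and
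$$\widetilde\Theta\Big(T^{\frac{m+1}{2m+1}}\kappa_T^{\frac{m-1}{2m+1}}\Big)$$
for rules with $m$ derivatives. Square-root regret is therefore possible even when neither the competing bids nor the seller's rules can be recovered from the data.

## 1 Introduction

Online advertising is sold through repeated auctions in which only the seller sees all the bids. In a second-price auction, this lets him overstate the runner-up's bid. The problem was noticed by Vickrey (1961), and Akbarpour and Li (2020) formalized it as a failure of *credibility*.

Wang et al. (2023) asked how a bidder should learn against such a seller. In their model, a winning bid $b_t$ pays $\alpha_0d_t+(1-\alpha_0)b_t$, where the highest competing bids $d_t$ are i.i.d. and the credibility $\alpha_0$ is fixed. When both $\alpha_0$ and the bid distribution are unknown, they obtain $\widetilde O(T^{2/3})$ regret under bandit feedback. They obtain $\widetilde O(\sqrt T)$ when $\alpha_0$ is bounded away from zero, losers also see the price, and $d_t$ has a smooth log-concave density. They point to nonlinear rules as a more general setting, and close by asking whether a time-dependent rule makes learning impossible.

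The question matters because a seller who breaks the announced rule has no reason to commit to another one. We let him pick a new rule in every round, after seeing the competing bid and the bidder's past bids. The competing bids are adversarial too.

The main difficulty is that there is no longer a parameter to estimate. Even under a linear rule, the winner sees only the *rebate* $b_t-p_t=\alpha_t(b_t-d_t)$, one number with two new unknowns. A small rebate may mean a close auction or a greedy seller, so she cannot compute what another bid would have paid.

### 1.1 Main Contributions

Suppose that credibility stays in a known interval $[\underline\alpha,\overline\alpha]$. Put $\kappa=\overline\alpha/\underline\alpha$ and $\kappa_T=\min\{\kappa,T^{1/3}\}$. Table 1 lists our results.

**Table 1: Result summary.** The lower bounds assume $\kappa_T\ge12$.

| Time-varying rules | Feedback | Minimax regret | Result |
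|---|---|---|---|
| Linear | Bandit or full | $\widetilde\Theta(\sqrt{\kappa_TT})$ | Theorem 4.1 |
| $m$-smooth | Bandit | $\widetilde\Theta\big(T^{\frac{m+1}{2m+1}}\kappa_T^{\frac{m-1}{2m+1}}\big)$ | Theorem 3.1 |
| No smoothness | Bandit | $\Omega(\overline\alpha T)$ | Proposition 3.4 |

- For linear rules, the difficulty depends on the *relative spread* of credibility. A seller who always keeps between 98% and 99% of the winning margin allows $\widetilde O(\sqrt T)$ regret. One whose credibility ranges over $[T^{-1/3},1]$ forces $\Omega(T^{2/3})$, even if he shows the price to losers.
- For nonlinear rules, we find the exact polynomial dependence on spread and smoothness together. With bounded $\kappa$, two derivatives already give $\widetilde O(T^{3/5})$.

To our knowledge, the best earlier guarantee against these sellers was the black-box rate $\widetilde O(T^{2/3})$.

Our main idea is to use the rebate as a *bandwidth*. A large rebate certifies that the jump of the reward at $d_t$ is far away, so the observation can be extrapolated widely. Splitting the reward by the size of the rebate gives logarithmically many observable pieces. Each piece is smooth and occupies few cells of a grid at its own scale.

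### 1.2 Related Work

**Credibility in auctions.** Rothkopf and Harstad (1995) and Porter and Shoham (2005) study equilibria with a cheating seller. Wang et al. (2023) is the closest work to ours. Foscari, Tullii and Perchet (2026) study stochastic first-price auctions in which shill bids from a known distribution distort the loser's feedback. Their rates also lie between $\sqrt T$ and $T^{2/3}$, but the payment rule is honest.

**Learning to bid.** The square-root bounds of Feng, Podimata and Syrgkanis (2018), Han, Zhou and Weissman (2020), and Huang and Huang (2025) use feedback that reveals the outcomes of other bids. Zhao (2026) lets the auction format change, but reveals it after each round. Balseiro et al. (2019) introduced cross-learning over values, which we use. Schneider and Zimmert (2023) made it optimal for unknown value distributions, obtaining $\widetilde O(T^{2/3})$ regret for bidding.

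**Bandit techniques.** Liu, Wang and Singh (2021) use local polynomials to obtain $\widetilde O(T^{(m+1)/(2m+1)})$ regret for a fixed smooth reward. Our rewards are adversarial and discontinuous. We also use the least-squares estimator of Dani, Hayes and Kakade (2007), bonuses in the spirit of Bartlett et al. (2008), and the entropy plus log-barrier regularizer of Bubeck, Cohen and Li (2018). Our lower bounds hide a bump in a flat reward, as in Kleinberg and Leighton (2003). The new step there is to hide it from the price as well.

## 2 Problem Formulation

In round $t=1,\dots,T$, the bidder receives a value $v_t\in[0,1]$, drawn i.i.d. from an unknown distribution $F$, and bids $b_t\in[0,1]$. The environment chooses a competing bid $d_t\ge0$ and a *charging rule* $z_t:[0,1]\to[0,1]$. The pair $(d_t,z_t)$ may depend on all past bids and on a random seed that is independent of the values and of the bidder's coins.

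The allocation is $x_t=\mathbb I\{b_t\ge d_t\}$. A winner pays
$$p_t=b_t-z_t(b_t-d_t).$$
Thus $z_t(s)$ is the rebate at winning margin $s$, and $z_t(s)/s$ is the seller's credibility. Every way of setting a price in $[d_t,b_t]$ after seeing both bids has this form. The reward $r_t(v,b)\in[-1,1]$ equals $v-b+z_t(b-d_t)$ if $b\ge d_t$, and zero otherwise.

**Charging rules.** Fix $0<\underline\alpha\le\overline\alpha\le1$ and a constant $L\ge2$.

- $\mathcal Z_0$ contains all rules with $\underline\alpha s\le z(s)\le\overline\alpha s$.
- For $m\ge1$, $\mathcal Z_m$ contains the rules in $\mathcal Z_0$ that are $C^m$ on $(0,1]$ and satisfy
$$|z^{(n)}(s)|\le n!\,(L/s)^n z(s),\qquad 1\le n\le m.\tag{1}$$
- $\mathcal Z_{\rm lin}$ contains the rules $z(s)=\alpha s$ with $\alpha\in[\underline\alpha,\overline\alpha]$. It is contained in every $\mathcal Z_m$.

Condition (1) does not depend on the unit of money. For $m=1$, it bounds the elasticity of the rebate. As a nonlinear example, the price $\sqrt{bd}$ has credibility in $[1/2,1]$, and Cauchy's estimate shows that it satisfies (1) for all $m$ with $L=4$.

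**Information structure.** The bidder knows $T\ge2$ and the class of rules. Under *bandit feedback*, which is our default, she observes $x_t$ and the cost $c_t=x_tp_t$. For linear rules we also consider *full feedback*, where she sees $\alpha_td_t+(1-\alpha_t)b_t$ even after losing.

**Bidding strategy and regret.** The regret of a strategy $\pi$ is
$$\mathrm{Regret}(\pi)=\sup_\sigma\ \mathbb E\sum_{t=1}^T\big[r_t(v_t,\sigma(v_t))-r_t(v_t,b_t)\big],$$
where $\sigma$ ranges over measurable maps from values to bids. For a fixed linear rule and i.i.d. competing bids, this is the regret of Wang et al. (2023). We write $\mathcal R_T^*(\mathcal Z)$ for the minimax regret over all $F$ and all environments with rules in $\mathcal Z$. The quantile function of a distribution $\nu$ is $Q_\nu(u)=\min\{y:\nu([0,y])\ge u\}$.

## 3 Learning with Smooth Charging Rules

We begin with general rules. Proofs omitted from this section appear in Appendix A.

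**Theorem 3.1.** *For every $m\ge1$ there are $c,C>0$, depending only on $m$ and $L$, such that:*

1. $\mathcal R_T^*(\mathcal Z_m)\le C\,T^{\frac{m+1}{2m+1}}\kappa_T^{\frac{m-1}{2m+1}}\log^3T$.
2. *If $\kappa_T\ge12$, then $\mathcal R_T^*(\mathcal Z_m)\ge c\,T^{\frac{m+1}{2m+1}}\kappa_T^{\frac{m-1}{2m+1}}$, even when $v_t\equiv1$ and the pairs $(d_t,z_t)$ are i.i.d.*

The constant 12 is not optimized. Some condition is needed, since truthful bidding has no regret when $\underline\alpha=1$.

**The bidding algorithm.** Let $\mathcal B=\{0,1/N,\dots,1\}$. We run mirror descent on joint distributions of a value and a bid. If $\mu',\mu$ have bid marginals $q',q$, put $\tau_b=q'(b)/q(b)$ and
$$D(\mu',\mu)=\frac1\eta\mathrm{KL}(\mu'\|\mu)+\lambda\sum_{b\in\mathcal B}(\tau_b-1-\ln\tau_b).$$
The estimator needs the exact law of the bid, although $F$ is unknown. We obtain it by replacing each value with a proxy computed from its randomized rank. These ranks are the smoothed conformal p-values of Vovk, Gammerman and Shafer (2005).

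> **Algorithm 1: Learning with time-varying rules and bandit feedback**
>
> **Input:** $T,N,\eta,\lambda$ and a reward estimator.
>
> Bid $0$ in round 1. For each epoch $n=1,2,4,\dots$, let $\nu$ be the empirical distribution of $v_1,\dots,v_n$, and set $\mu_{n+1}=\nu\times\mathrm{Unif}(\mathcal B)$. In each round $t=n+i\le T$ with $1\le i\le n$:
>
> 1. Let $k_t$ be the rank of $v_t$ among $v_{n+1},\dots,v_t$, in increasing order. Break ties by independent uniform tags attached to the values.
> 2. Draw $u_t$ uniformly from $((k_t-1)/i,\,k_t/i]$, and set $\hat v_t=Q_\nu(u_t)$.
> 3. Submit $b_t\sim\mu_t(\cdot\mid\hat v_t)$.
> 4. Form an estimate $g_t(v,b)$ from $(b_t,x_t,c_t)$, fresh coins, and the bid marginal $q_t$ of $\mu_t$.
> 5. Let $\mu_{t+1}$ maximize $\langle g_t,\mu\rangle-D(\mu,\mu_t)$ over distributions $\mu$ with value marginal $\nu$.

To state what we need from the estimator, fix $(d,z)$ and a strictly positive distribution $q$ on $\mathcal B$, and let $b_t\sim q$. Write $\Gamma(b)=\sup_v|g(v,b)|$. Call the estimator *$(B,V)$-admissible* if, for all such $q$, all $d$ and all $z$ in the class:

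- **(E1)** $\mathbb E g(v,b)\ge r(v,b)$ for all $v,b$.
- **(E2)** $\sum_bq(b)\sup_v[\mathbb E g(v,b)-r(v,b)]\le B$.
- **(E3)** $\mathbb E\sum_bq(b)\Gamma(b)^2\le V$.
- **(E4)** $4\Gamma(b)\le1/\eta+\lambda/q(b)$ always holds.

**Lemma 3.2.** *Suppose that the rules lie in $\mathcal Z_1$ and $N\le2T$. With a $(B,V)$-admissible estimator, Algorithm 1 has regret*
$$O\Big((1/\eta+\lambda N)\log^2T+T(\eta V+B+1/N)+\sqrt T\Big),$$
*where the constant depends only on $L$.*

We now construct the estimator. Its parameters are
$$N=2^J,\quad A=16000L,\quad\text{an integer }K\ge A\kappa,\quad M\ge K,\quad \epsilon=A(A\kappa/K)^{m-1}\le A.$$

**Splitting the reward by the rebate.** Let $\theta$ be the distribution function of one plus the average of $m+1$ independent uniform variables on $[0,1]$. This is a classical cutoff (Hörmander 1983, Section 1.3), equal to $0$ below $1$ and to $1$ above $2$. For a winning bid $b$, define
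$$\omega(b)=\frac{Nz(b-d)}{K\underline\alpha},\qquad \chi_0=1-\theta(\omega),\qquad \chi_j=\theta(\omega/2^{j-1})-\theta(\omega/2^j)\quad(1\le j\le J),$$
and let $a_j=\mathbb I\{\omega\le2^{j+2}\}$. On losing bids, set $\chi_j=a_j=0$. Since $\omega\le2^J$,
$$r=\sum_{j=0}^Jf_j,\qquad\text{where } f_j(v,b)=r(v,b)\chi_j(b)\text{ and }|f_j|\le a_j.$$
The bidder can compute $a_j(b_t)$ and $f_j(v,b_t)$ for every $v$ from her feedback.

**Cells and local regression.** Put $y_0=0$ and $y_i=Q_q(i/K)$ for $1\le i\le K$. The points $y_i$ and the *gaps* $S_i=(y_{i-1},y_i)\cap\mathcal B$ divide $\mathcal B$ into at most $2K+1$ pieces, and $q(S_i)\le1/K$. A *level-$j$ block* is a maximal subset of $\mathcal B$ on which $\lfloor Nb/2^j\rfloor$ is constant. A *level-$j$ cell* is a nonempty intersection of such a block with a piece.

For a cell $I$, take an orthonormal basis $(\phi_k)$ of the polynomials of degree less than $m$ on $I$, under the inner product $\sum_{b\in I}q(b)\phi(b)\phi'(b)$. Set
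$$\Pi_I(b,b')=\sum_k\phi_k(b)\phi_k(b'),\qquad \ell_I(b)=\Pi_I(b,b).$$
Let $\widetilde\Pi_I(b,b')$ equal $\Pi_I(b,b')$ if both $\ell_I(b)\le M$ and $|\Pi_I(b,b')|\le M$, and zero otherwise.

**Estimating the approximation error.** Polynomial approximation is worst just above $d$. We use the win indicator to estimate which gaps lie there. For each nonempty gap $S_i$ and $1\le l\le K+1$, let
$$\Psi_i(l)=\begin{cases}(y_i-y_{i-1})/(y_i-y_l),&l<i,\\1,&l\in\{i,i+1\},\\0,&l>i+1.\end{cases}$$
Draw $u$ uniformly from $(q([0,b_t)),q([0,b_t])]$, put $\iota=\lceil Ku\rceil$, and define
$$\hat\psi_i=\Psi_i(K+1)+Kx_t\big(\Psi_i(\iota)-\Psi_i(\iota+1)\big).$$
Set $\hat\psi_I=\hat\psi_i$ if $I\subseteq S_i$, and $\hat\psi_I=0$ if $I$ is one of the points $y_i$.

**The estimator.** Let $g=\sum_{j=0}^Jg^j$, where for $b$ in a level-$j$ cell $I$,
$$\begin{aligned}g^j(v,b)={}&\mathbb I\{b_t\in I\}\,\widetilde\Pi_I(b,b_t)f_j(v,b_t)\\&+\mathbb I\{b_t\in I\}\,\frac{a_j(b_t)}{q(I)}\min\Big\{1,\frac{\ell_I(b)}M\Big\}\\&+\epsilon\,\hat\psi_I\sqrt{q(I)\ell_I(b)}\;\mathbb I\{\ell_I(b)\le M\}.\end{aligned}\tag{2}$$
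The first term is a truncated regression estimate. The second compensates for the truncation, and the third for the approximation error.

**Lemma 3.3.** *Let $\lambda=4(J+1)$ and $1/\eta=12A(J+1)M$. For rules in $\mathcal Z_m$, estimator (2) is $(B,V)$-admissible with*
$$B=2(J+1)\Big(\frac{7Km}M+\frac{\epsilon\sqrt m\,(J+3)}K\Big),\qquad V=60A^2(J+1)^2Km.$$

The variance bound depends only logarithmically on the number of bids. This lets us use a grid fine enough for square-root regret.

*Proof of Theorem 3.1(1).* For $K\le T$, take $M=\sqrt{KT}$ and $N\in[\sqrt T,2\sqrt T)$. Lemmas 3.2 and 3.3 give
$$\mathrm{Regret}=O\Big(\sqrt{KT}\,(\log^3T+m\log T)+\frac{\epsilon\sqrt m\,T\log^2T}K\Big),\tag{3}$$
with a constant depending only on $L$.

If $\kappa\le T^{1/3}$, put $K_*=(T\kappa^{2m-2})^{1/(2m+1)}\in[\kappa,T^{1/3}]$ and $K=\lceil AK_*\rceil$. We may assume $K\le T$, since otherwise $T$ is bounded by a constant. Then $\epsilon T/K\le T\kappa^{m-1}/K_*^m=\sqrt{K_*T}$, and $\sqrt{K_*T}$ is the claimed rate.

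If $\kappa>T^{1/3}$, the claimed rate is $T^{2/3}$. Use instead $g(v,b)=r(v,b)\mathbb I\{b_t=b\}/q(b)$, which is $(0,N+1)$-admissible for $\lambda=4$. Apply Lemma 3.2 with $N=\lceil T^{1/3}\rceil$ and $\eta=T^{-2/3}$. ∎

For the lower bound, we place a bump in the distribution of competing bids. The seller bends his rule so that the bump affects only rebates of one particular size. He then uses other rounds to produce many uninformative rebates of that size. Without smoothness, he can prevent learning altogether.

**Proposition 3.4.** *If $\kappa\ge12$, then $\mathcal R_T^*(\mathcal Z_0)\ge\overline\alpha T/32$.*

## 4 Learning with Linear Charging Rules

We now turn to prices $p_t=\alpha_td_t+(1-\alpha_t)b_t$ with adversarial $\alpha_t$ and $d_t$.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that:*

1. *Under bandit feedback, $\mathcal R_T^*(\mathcal Z_{\rm lin})\le C\sqrt{\kappa_TT}\log^3T$.*
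2. *If $\kappa_T\ge12$, then $\mathcal R_T^*(\mathcal Z_{\rm lin})\ge c\sqrt{\kappa_TT}$, even with full feedback, $v_t\equiv1$ and i.i.d. pairs $(d_t,\alpha_t)$.*

*Proof of (1).* The case $\kappa>T^{1/3}$ follows from Theorem 3.1 with $m=1$. Otherwise take $L=2$, $m=\lceil\log_2T\rceil+1$ and $K=\lceil2A\kappa\rceil$. As before, we may assume $K\le T$. Then $\epsilon\le A/T$, and (3) gives the claim. ∎

A linear rule cannot be bent, so the lower bound needs a different construction. Appendix B masks rebates of all sizes at once by drawing credibility from a power law.

Taking $\overline\alpha=1$ answers the closing question of Wang et al. (2023).

**Corollary 4.2.** *If every $\alpha_t$ is at least a known $\underline\alpha>0$, then regret $O(\sqrt{T/\underline\alpha}\,\log^3T)$ is achievable under bandit feedback, for arbitrary sequences of credibilities and competing bids.*

Their square-root theorem assumes the same lower bound on credibility. The corollary removes its requirements of a fixed rule, full feedback, and i.i.d. log-concave competing bids.

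## 5 Conclusion

A bidder can learn against a seller whose hidden rule changes every round. The optimal rate is determined by the smoothness of his rules and the relative spread of his credibility.

Several questions remain. Our bounds differ by a factor $\log^3T$, and the algorithm needs to know the class of rules. Our lower bounds also let credibility depend on the competing bid. The dependence on $\kappa$ may be milder for a seller who chooses $\alpha_t$ before seeing any bids.

## A Missing Proofs of Section 3

### A.1 Proof of Lemma 3.2

Fix an epoch $n$ and a round $t=n+i$ in it.

**Proxy values.** We may write $v_s=Q_F(U_s)$, where the $U_s$ are i.i.d. uniform and are ordered as the tagged values are. Sequences of successive ranks correspond bijectively to permutations. Hence the ranks $k_t$ in the epoch are independent and uniform on their ranges, and the $u_t$ are i.i.d. uniform.

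Let $\mathcal F_t$ be generated by the environment's seed, all earlier epochs, and the earlier $u_s$, bids and estimator coins of this epoch. Then $\mu_t$ and $(d_t,z_t)$ are $\mathcal F_t$-measurable. Each of $u_t$ and $v_t$ is independent of $\mathcal F_t$. In particular, $(\hat v_t,b_t)$ has conditional law $\mu_t$.

Put
$$W_n=\int_0^1|Q_\nu(u)-Q_F(u)|\,du=\int_0^1|\nu([0,y])-F(y)|\,dy.$$
The binomial variance bound gives $\mathbb EW_n\le1/(2\sqrt n)$.

For $c\in[0,1]$, let $X_c$ count those of $U_{n+1},\dots,U_t$ that are at most $c$. Then $U_t\le c$ if and only if $u_t\le X_c/i$. Ranks are independent of order statistics, so $u_t$ is independent of $X_c$. The probability that exactly one of $U_t,u_t$ is at most $c$ is therefore $\mathbb E|X_c/i-c|\le1/(2\sqrt i)$. Taking $c=F(y)$ and integrating over $y$ gives $\mathbb E|Q_F(U_t)-Q_F(u_t)|\le1/(2\sqrt i)$. Thus $\mathbb E|v_t-\hat v_t|\le1/\sqrt i$. Rewards are 1-Lipschitz in the value, so
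$$\mathbb E\,r_t(v_t,b_t)\ge\mathbb E\langle r_t,\mu_t\rangle-1/\sqrt i.\tag{4}$$

**The comparator.** Round $b=\sigma(v)$ to a grid point $b'=\sigma'(v)$, upward if $b\le v$ and downward otherwise. This loses at most $(1+L)/N$:

- If both bids win, use $|z'|\le L$.
- If only $b'$ wins, its reward is at least $v-b'\ge-1/N$.
- If only $b$ wins, its reward is at most $v-d\le1/N$.

Let $\mu^\sigma$ be the law of $(Q_\nu(u),\sigma'(Q_F(u)))$ for uniform $u$, and put $\mu^*=(1-1/T)\mu^\sigma+\mu_{n+1}/T$. This distribution has value marginal $\nu$ and is determined at the start of the epoch. Moreover,
$$\mathbb E\,r_t(v_t,\sigma(v_t))\le\mathbb E\langle r_t,\mu^*\rangle+\frac1{2\sqrt n}+\frac{1+L}N+\frac2T.\tag{5}$$

**Stability.** Let $\mu$ be strictly positive with bid marginal $q$. We claim that (E4) implies, for every $\mu'$,
$$\langle g,\mu'-\mu\rangle-D(\mu',\mu)\le\tfrac32\eta\sum_bq(b)\Gamma(b)^2.\tag{6}$$
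Let $\delta_b=\|\mu'(\cdot\mid b)-\mu(\cdot\mid b)\|_1$. By the chain rule and Pinsker's inequality, the left side is at most the sum over $b$ of the following expression, where we suppress $b$:
$$\Big[q\Gamma|\tau-1|-\frac q\eta(\tau\ln\tau-\tau+1)-\lambda(\tau-1-\ln\tau)\Big]+q\min\{\tau,1\}\Big[\Gamma\delta-\frac{\delta^2}{2\eta}\Big].$$
The second summand is at most $\eta q\Gamma^2/2$. If $\tau\le2$, then $\tau\ln\tau-\tau+1\ge(\tau-1)^2/4$, so the first is at most $\eta q\Gamma^2$. If $\tau\ge2$, convexity shows that both $\tau\ln\tau-\tau+1$ and $\tau-1-\ln\tau$ are at least $(\tau-1)/4$. The first summand is then nonpositive by (E4). This proves (6).

**Summation.** The function $D$ is the Bregman divergence of $\eta^{-1}\sum\mu\ln\mu-\lambda\sum_b\ln q(b)$, and the iterates are strictly positive. Optimality of the update gives
$$\langle g_t,\mu^*-\mu_{t+1}\rangle\le D(\mu^*,\mu_t)-D(\mu^*,\mu_{t+1})-D(\mu_{t+1},\mu_t).$$
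Since $\mu^*\ge\mu_{n+1}/T$ and $q_{n+1}$ is uniform,
$$D(\mu^*,\mu_{n+1})\le D_0:=\eta^{-1}\ln(N+1)+\lambda(N+1)\ln T.$$
By (6) and (E3), the expected sum of $\langle g_t,\mu^*-\mu_t\rangle$ over the epoch is at most $D_0+\frac32\eta Vn$. By (E1) and (E2),
$$\mathbb E\langle r_t,\mu^*-\mu_t\rangle\le\mathbb E\langle g_t,\mu^*-\mu_t\rangle+B.$$
Combine these bounds with (4) and (5), and sum over the $O(\log T)$ epochs. ∎

### A.2 Proof of Lemma 3.3

For a cell $I$, write $|I|$ for its diameter and $s_I=\min I-d$. A level-$j$ cell is *active* if $\chi_j$ is nonzero somewhere on it, and *marked* if $a_j$ is nonzero somewhere on it.

**Lemma A.1.** *Each level has at most $7K$ marked cells. On an active level-$j$ cell $I$, we have $a_j\equiv1$. If such a cell is not a singleton, then $0<|I|\le s_I$, and each $f_j(v,\cdot)$ is uniformly within $\epsilon|I|/(4s_I)$ of a polynomial of degree less than $m$ on $I$.*

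*Proof.* Since $\omega(b)\ge N(b-d)/K$, the support of $a_j$ lies in $[d,d+2^{j+2}K/N]$. This interval meets at most $4K+1$ blocks. The quantile pieces add at most $2K$ cuts, which proves the first claim.

For singletons, the second claim follows from $\chi_j\le a_j$. Otherwise $j\ge1$. Choose $b_0\in I$ with $\chi_j(b_0)>0$, and put $s_0=b_0-d$. Then $2^{j-1}\le\omega(b_0)\le2^{j+1}$ and $\omega(b_0)\le N\kappa s_0/K$. Hence
$$|I|\le2^j/N\le2\kappa s_0/K,\qquad s_I\ge s_0/2,\qquad |I|/s_I\le4\kappa/K\le4/A.$$
By (1), $\ln\omega$ varies by at most $4L/A<\ln2$ on the convex hull of $I$. So $\omega\le2^{j+2}$ there, and $a_j\equiv1$.

On this hull, write $\chi_j=\chi\circ y$, where $\chi(y)=\theta(y)-\theta(y/2)$ and $y=\omega/2^{j-1}\le8$. Each differentiation of $\theta$ replaces one uniform convolution factor by a difference quotient. Thus, for $n\le m$,
$$|\theta^{(n)}|\le(2m+2)^n\le n!\,e^{2m+2}.$$
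Condition (1) gives $|y^{(n)}|/n!\le8(L/s_I)^n$. By Faà di Bruno's formula, for $1\le n\le m$,
$$\frac{|\chi_j^{(n)}|}{n!}\le2e^{2m+2}\Big(\frac L{s_I}\Big)^n\sum_{l=1}^n\binom{n-1}{l-1}8^l\le2e^{2m+2}\Big(\frac{9L}{s_I}\Big)^n.$$
The final bound also holds for $n=0$. Further, $|\partial_b^nr|/n!\le2(L/s_I)^n$ for $0\le n\le m$. Leibniz's rule gives
$$\frac{|\partial_b^mf_j|}{m!}\le4(m+1)e^{2m+2}\Big(\frac{9L}{s_I}\Big)^m\le\Big(\frac{72e^4L}{s_I}\Big)^m\le\Big(\frac A{4s_I}\Big)^m.$$
The Taylor remainder is therefore at most $(A|I|/(4s_I))^m\le\epsilon|I|/(4s_I)$. ∎

**Lemma A.2.** *Let $\psi_i=\mathbb E\hat\psi_i$. Then*
$$\psi_i\ge0,\qquad\sum_i\psi_i\le J+3,\qquad|\hat\psi_i|\le2K,\qquad\mathbb E\hat\psi_i^2\le6K.$$
*If $I\subseteq S_i$ and $0<|I|\le s_I$, then $\psi_i\ge|I|/(2s_I)$.*

*Proof.* The auxiliary variable $u$ is uniform and $b_t=Q_q(u)$. So $\iota$ is uniform on $\{1,\dots,K\}$ and $y_{\iota-1}\le b_t\le y_\iota$. The sequence $\Psi_i$ is unimodal with values in $[0,1]$, so its squared increments sum to at most 2. This gives $|\hat\psi_i|\le2K$ and $\mathbb E\hat\psi_i^2\le2+4K\le6K$.

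Let $l_0\ge1$ be the first index with $d\le y_{l_0}$, or $l_0=K$ if there is none. The bid loses when $\iota<l_0$ and wins when $\iota>l_0$. With $\xi=\Pr(x_t=1\mid\iota=l_0)$, telescoping gives
$$\psi_i=\xi\,\Psi_i(l_0)+(1-\xi)\,\Psi_i(l_0+1)\ge0.$$
For fixed $l$, the numbers $N(y_i-y_l)$ with $i\ge l$ are nondecreasing integers in $[0,N]$. Therefore $\sum_i\Psi_i(l)\le2+\sum_{k=1}^N1/k\le J+3$.

For the last claim, $d<y_i$ implies $l_0\le i$, so $\psi_i\ge\Psi_i(l_0)$. This equals 1 if $l_0=i$. Otherwise $y_{i-1}-y_{l_0}\le s_I$ and $y_i-y_{i-1}\ge|I|$, so
$$\Psi_i(l_0)\ge\frac{|I|}{|I|+s_I}\ge\frac{|I|}{2s_I}.\qquad∎$$

We now check admissibility. Orthonormality, and the fact that constants are polynomials, give
$$\sum_{b'\in I}q(b')\Pi_I(b,b')^2=\ell_I(b),\qquad\sum_{b\in I}q(b)\ell_I(b)\le m,\qquad q(I)\ell_I(b)\ge1.\tag{7}$$
Fix a level $j$. Denote the three terms of (2) by $X_1,X_2,X_3$, and let $\beta_j(b)=\mathbb E[X_2+X_3]\ge0$. We claim that
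$$|\mathbb EX_1-f_j(v,b)|\le\beta_j(b).\tag{8}$$
On an inactive cell, the left side is zero. On an active cell, Lemma A.1 gives $\mathbb EX_2=\min\{1,\ell_I(b)/M\}$. If $\ell_I(b)>M$, then $X_1=0$, and (8) follows from $|f_j|\le1$.

Suppose that $\ell_I(b)\le M$. By (7), truncation changes $\mathbb EX_1$ by at most
$$\sum_{b'\in I}q(b')\Pi_I(b,b')^2/M=\ell_I(b)/M=\mathbb EX_2.$$
The untruncated kernel reproduces polynomials of degree less than $m$. If $f_j(v,\cdot)$ is uniformly within $e_I$ of one, Cauchy–Schwarz and (7) bound the remaining error by
$$e_I\big(1+\sqrt{q(I)\ell_I(b)}\big)\le2e_I\sqrt{q(I)\ell_I(b)}.$$
For a singleton we can take $e_I=0$. Otherwise $I$ lies in a gap $S_i$, and Lemmas A.1 and A.2 allow $2e_I\le\epsilon\psi_i$. In both cases the error is at most $\mathbb EX_3$. This proves (8).

**(E1) and (E2).** By (8), $0\le\mathbb Eg^j-f_j\le2\beta_j$. The term $X_2$ vanishes on unmarked cells. Using (7) and Cauchy–Schwarz,
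$$\sum_bq(b)\beta_j(b)\le\frac{7Km}M+\epsilon\sqrt m\sum_iq(S_i)\psi_i\le\frac{7Km}M+\frac{\epsilon\sqrt m\,(J+3)}K.$$
Summing over levels proves both properties.

**(E3).** The term $X_1$ also vanishes on unmarked cells. By (7) and Lemma A.2, the quantity $\mathbb E\sum_bq(b)\sup_vX_k^2$ is at most $7Km$, $7K$ and $6A^2Km$ for $k=1,2,3$, respectively. Cauchy–Schwarz over all $3(J+1)$ terms gives the bound $3(J+1)^2(14+6A^2)Km\le V$.

**(E4).** We have $|X_1|\le M$ and $|X_2|\le1/q(b)$. Since gaps have mass at most $1/K$, also $|X_3|\le2AK\sqrt{M/K}\le2AM$. Hence $\Gamma(b)\le(J+1)(3AM+1/q(b))$, as required. ∎

### A.3 A Flat Instance

All lower bounds use $v_t\equiv1$, i.i.d. pairs $(d_t,z_t)$, and $\kappa\ge12$. Given a distribution $\Lambda$ on $[1/\kappa,1]$, let $P_0$ be the following mixture of linear rules.

- **(I)** With probability $1/4$: $d=0$, and $\alpha$ is uniform on $[\underline\alpha,6\underline\alpha]$.
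- **(II)** With probability $1/8$: $d$ is uniform on $[0,1]$, and $\alpha=\overline\alpha\beta$ for an independent $\beta\sim\Lambda$.
- **(III)** With probability $5/8$: $\alpha=\underline\alpha$, and $d$ is distributed as described below.

Let $\alpha_1\le1/2$ and $\alpha_2\le1$ be the mean credibilities in (I) and (II). These two components contribute expected reward
$$\rho(b)=\tfrac14(1-b+\alpha_1b)+\tfrac18\big((1-b)b+\alpha_2b^2/2\big),$$
and $-3/8\le\rho'\le0$ on $[0,1]$. Define $G$ on $[0,1/2]$ by
$$(1-b)G'=(1-\underline\alpha)G-\rho',\qquad G(0)=0.$$
Then $G$ is nondecreasing. Also $(1-b)(G+3/8)$ is nonincreasing, so $G(1/2)\le3/8$.

Component (III) places mass $G(b)$ on $[0,b]$ for $b\le1/2$. Its remaining mass, at least $1/4$, is at $d=1$. Extending $G$ as a constant beyond $1/2$, the total expected reward is
$$R_0(b)=\rho(b)+(1-b)G(b)+\underline\alpha\int_0^bG(y)\,dy.$$
It is constant on $[0,1/2]$ and nonincreasing afterwards.

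Fix a smooth $\varphi:\mathbb R\to[0,1]$ supported in $[0,1]$, with $\varphi(1/2)=1$. For a width $w\le1/12$ and a height $\Delta$, let $H=\lfloor1/(4w)\rfloor$. For $1\le i\le H$, put
$$\gamma_i=\tfrac14+(i-1)w,\qquad E_i=[\gamma_i,\gamma_i+w)\subseteq[\tfrac14,\tfrac12],\qquad\varphi_i(b)=\Delta\,\varphi\big((b-\gamma_i)/w\big).$$
For an instance $P_i$, write $R_i$ for its expected reward and $P_i^b$ for the law of the feedback to bid $b$.

**Lemma A.3.** *Suppose that instances $P_1,\dots,P_H$ satisfy:*

1. $R_i(b)\le\sup R_i-\Delta/64$ *for all* $b\notin E_i$.
2. $\sum_i\mathrm{KL}(P_0^b\|P_i^b)\le C_1\Delta^2$ *for all* $b$.

*If $64C_1T\Delta^2w\le1$, then every strategy has regret at least $\Delta T/256$ on some $P_i$.*

*Proof.* We have $H\ge\max\{3,1/(8w)\}$. By the chain rule, the divergence between the transcripts under $P_0$ and $P_i$, averaged over $i$, is at most $C_1T\Delta^2/H\le1/8$. By Pinsker's and Jensen's inequalities, their average total variation distance is at most $1/4$. The $E_i$ are disjoint. So the expected fraction of bids in $E_i$ under $P_i$, averaged over $i$, is at most $1/H+1/4\le3/4$. Now apply condition 1. ∎

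### A.4 Proof of Theorem 3.1(2)

Increasing $\underline\alpha$ shrinks the class, so assume $12\le\kappa\le T^{1/3}$. Let $\Lambda$ be the point mass at $1/2$, and put
$$\zeta=1/\kappa,\qquad w=(T\kappa^{2m-2})^{-1/(2m+1)}\le\zeta,\qquad\Delta=c_mw^m\zeta^{1-m}.$$
For small enough $c_m>0$, we have $\Delta\le\zeta/4$ and $|\varphi_i^{(n)}|\le\frac14(3\zeta)^{1-n}$ for $1\le n\le m$.

Instance $P_i$ changes only component (II). Let $h(u)$ equal $0$ for $u\le\gamma_i-2\zeta$, equal $1$ for $u\ge\gamma_i-\zeta$, and be linear in between. Note that $\gamma_i-2\zeta>0$. Draw $u$ uniformly from $[0,1]$ and set
$$Y(b,u)=b-u+h(u)\varphi_i(b).$$
Since $\partial_bY\in[3/4,5/4]$, the function $Y(\cdot,u)$ has a unique zero $d\ge0$. Use this competing bid and the rule $z(s)=\frac{\overline\alpha}2Y(d+s,u)$.

**The rule lies in $\mathcal Z_m$.** Both $z'(s)$ and $z(s)/s$ lie in $[3\overline\alpha/8,5\overline\alpha/8]$. This gives $z\in\mathcal Z_0$ and (1) for $n=1$. For $n\ge2$, a nonzero $z^{(n)}(s)$ requires $u>\gamma_i-2\zeta$ and $d+s\in E_i$. Then $d>\gamma_i-2\zeta$, so $s\le3\zeta$ and
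$$|z^{(n)}(s)|\le\tfrac{\overline\alpha}8s^{1-n}\le z(s)/s^n.$$

**Rewards.** In component (II), the reward is $\mathbb I\{Y\ge0\}(1-b+\overline\alpha Y/2)$, which is nondecreasing in $Y$. For $b\notin E_i$, we have $Y=b-u$, so rewards and feedback agree with $P_0$. At the center of $E_i$, the perturbation never decreases $Y$, and it adds probability $\Delta/8$ of winning. It thus adds at least $\Delta/16$ to the reward. Condition 1 of Lemma A.3 follows.

**Information.** Fix $b\in E_i$. The feedback is either a loss or the normalized rebate $2(b-p)/\overline\alpha$, which equals $Y$ in component (II).

As $u$ runs from 0 to 1, $Y(b,u)$ decreases from $b$ to a negative number. Its slope is $-1$, except on $[\gamma_i-2\zeta,\gamma_i-\zeta]$, where it is $-(1-\varphi_i(b)/\zeta)$. The image of this interval has length at most $\zeta$ and lies in $[\zeta,3\zeta]$. The density of the normalized rebate changes only on this image, and by at most $\Delta/\zeta$.

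In component (I), the normalized rebate is uniform on $[2\zeta b,12\zeta b]\supseteq[\zeta,3\zeta]$. It contributes density at least $1/(20\zeta)$ there. The probability of losing changes by at most $\Delta/8$ and remains at least $1/4$. Bounding KL by the chi-square divergence gives
$$\mathrm{KL}(P_0^b\|P_i^b)\le\zeta\,(\Delta/\zeta)^2\cdot20\zeta+4(\Delta/8)^2\le21\Delta^2.$$
Each bid lies in at most one $E_i$, so condition 2 holds with $C_1=21$.

Finally, $T\Delta^2w=c_m^2$. For small enough $c_m$, Lemma A.3 gives regret at least $c_m\sqrt{T/w}/256$, which is the claimed rate. ∎

### A.5 Proof of Proposition 3.4

Run any strategy on $P_0$, with any $\Lambda$. The law of each bid has countably many atoms, so some $b^*\in[1/4,1/2]$ is almost surely never submitted. In component (I), change the rule at the single point $b^*$ to $z(b^*)=\overline\alpha b^*$. The interaction is almost surely unchanged. The expected reward of $b^*$ now exceeds $\max R_0$ by at least $\frac14\cdot\frac{\overline\alpha}2\cdot\frac14=\overline\alpha/32$. ∎

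## B Missing Proofs of Section 4

*Proof of Theorem 4.1(2).* Again assume $12\le\kappa\le T^{1/3}$, and use the notation of Appendix A.3. Put $w=1/\kappa$ and $\Delta=c_0\sqrt{\kappa/T}\le c_0w$, for a small absolute constant $c_0$. Below, $c$ and $C$ denote positive absolute constants that do not depend on $c_0$.

Let $\Lambda$ be the equal mixture of two distributions. The first has a fixed smooth density $f$ supported in $[1/4,1/2]$. The second has density proportional to $\beta^{-3/2}$ on $[w,1]$, which is at least $\frac12w^{1/2}\beta^{-3/2}$. This divides component (II) into a *signal* part and a *masking* part, each of mass $1/16$.

In $P_i$, change the density of $d$ in the signal part from $1$ to $1+\varphi_i'$. This is a density when $c_0$ is small. All rules remain linear.

**Rewards.** Let $\alpha_3\le1/2$ be the mean credibility of the signal part. Then
$$R_i(b)-R_0(b)=\frac1{16}\Big((1-b)\varphi_i(b)+\alpha_3\int_0^b\varphi_i(u)\,du\Big).$$
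This is at least $\Delta/32$ at the center of $E_i$, and at most $\Delta w/32$ outside $E_i$. Condition 1 of Lemma A.3 follows.

**The signal.** Fix $b\in[0,1]$. Full feedback is equivalent to observing $y=\alpha(b-d)/\overline\alpha$, whose sign determines the allocation. For $y\ne0$, put $\bar y=\max\{w,|y|\}$ and $f_y(s)=f(y/s)/|s|$. The function $f_y$ vanishes unless $s/y\in[2,4]$, and satisfies $|f_y|\le C/|y|$ and $|f_y'|\le C/y^2$.

The signed measure $P_i^b-P_0^b$ has density
$$\delta_i(y)=\frac1{16}\int f_y(b-u)\,\varphi_i'(u)\,du.$$
A direct bound gives $|\delta_i(y)|\le C\Delta/w$, and integration by parts gives $|\delta_i(y)|\le C\Delta w/y^2$. Together,
$$|\delta_i(y)|\le C\Delta w/\bar y^2.$$
If $\delta_i(y)\ne0$, some $u\in E_i$ has $(b-u)/y\in[2,4]$. For a given $y$, this holds for at most $4\bar y/w$ indices $i$.

**The mask.** Suppose that $\delta_i(y)\ne0$ for some $i$. Since $E_i\subseteq[1/4,1/2]$, either $y>0$ and $b\ge1/4+2y$, or $y<0$ and $1-b\ge1/2+2|y|$. In both cases, $b-y/\beta\in[0,1]$ whenever $\beta\ge\min\{1/2,4|y|\}$.

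Let $\beta_0=\max\{w,\min\{1/2,4|y|\}\}$, so that $\beta_0\le\min\{1/2,4\bar y\}$. Under every instance, the masking part contributes density at $y$ of at least
$$\frac1{16}\int_{\beta_0}^{2\beta_0}\frac1\beta\cdot\frac{w^{1/2}}{2\beta^{3/2}}\,d\beta\ge c\,w^{1/2}\bar y^{-3/2}.$$

**Information.** The singular parts of $P_0^b$ and $P_i^b$ coincide. The chi-square bound therefore gives
$$\sum_i\mathrm{KL}(P_0^b\|P_i^b)\le C\int_{\mathbb R}\frac{\bar y}w\cdot\frac{\Delta^2w^2}{\bar y^4}\cdot\frac{\bar y^{3/2}}{w^{1/2}}\,dy=C\Delta^2w^{1/2}\int_{\mathbb R}\bar y^{-3/2}\,dy=6C\Delta^2.$$
This is condition 2. Since $T\Delta^2w=c_0^2$, Lemma A.3 applies for small enough $c_0$ and gives regret at least $c_0\sqrt{\kappa T}/256$. ∎
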